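# ON THE EXISTENCE OF EQUILIBRIA FOR MONOTONE MULTIVALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the existence theorem of Noor and Oettli for monotone multivalued equilibrium problems, under their original convexity, semicontinuity and coercivity assumptions. A single least-squares lemma yields both components of the solution. No separation, minimax, KKM or fixed point theorem is invoked.

## 1. Introduction and problem setting.

Let $X$ and $Y$ be real topological vector spaces, let $C\subset K\subset X$ be convex sets, and let $T:C\rightrightarrows Y$ and $f:K\times C\times Y\to\mathbb R$ be given. The *equilibrium problem* considered here asks for $\overline x,\overline y$ with

$$\overline x\in C,\quad \overline y\in T(\overline x),\quad f(x,\overline x,\overline y)\ge 0\quad\forall x\in K. \tag{1}$$

For $Y=X^*$ and $f(\xi,x,y)=\langle \xi-x,y\rangle$ this is a multivalued variational inequality. If in addition $K$ is a cone, it is a complementarity problem.

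Noor and Oettli [14], Theorem 5, proved that (1) is solvable in the monotone case, under the assumptions listed in Section 3 below. Their paper does not designate a main theorem. We take this one, because it has the most substantial proof and supports their Theorems 6–8. Their Theorems 1–4 and 9 are short deductions from the fixed point theorems of Fan and Banach, and are not treated here.

The proof in [14] passes through two weaker problems for $\overline x\in C$, namely

$$f(\overline x,x,y)\le 0\quad\forall (x,y)\in\operatorname{graph}T \tag{2}$$

and

$$\forall x\in C\ \ \exists y\in T(\overline x):\quad f(x,\overline x,y)\ge 0. \tag{3}$$

Problem (2) is solved with the lemma of Fan, Glicksberg and Hoffman [4], which is obtained from convex separation. Berge's maximum theorem leads from (2) to (3). The quantifiers in (3) are then interchanged by a second compactness argument, which involves $\varepsilon$-solutions and a second set of multipliers.

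For monotone operators one can also solve (2) by the KKM principle for convex sets. This principle has elementary proofs by induction; see Granas and Lassonde [5], Lassonde [7], and Ben-El-Mechaiekh [1]. The interchange of quantifiers still remains, and is usually done with a minimax theorem such as Kneser's [6]. These are the simplest approaches known to us, and each has two separate existence arguments.

We need only one. In Section 2 we solve an abstract form of (2) by minimizing a sum of squares. In Section 3 we obtain $\overline x$ from this lemma on $C$, and $\overline y$ from the same lemma on $C\times T(\overline x)$, where its monotonicity hypothesis is an identity. Problem (3) is bypassed, and the continuity of $T$ is used on a single segment.

The ingredients have earlier sources. The statement of the lemma goes back to Minty [8] and Debrunner and Flor [3] for affine functions. For convex functions it is implicit in the first part of the proof in [14], as is the symmetrization (5) below. The sum of squared violations, and the use of the violations as weights, come from the treatment of symmetric games by Brown and von Neumann [2]; see also Nikaidô [12]. The antisymmetric function (6) is that of Nikaidô and Isoda [11], [13]. The argument along a segment is Minty's [9], [10], and the passage from $C$ to $K$ is that of [14]. Our contribution is to combine them into a shorter proof of the full theorem.

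## 2. Monotone systems of inequalities.

We write $a^+:=\max\{a,0\}$. Note that $a\le b$ implies $(a^+)^2\le b^2$.

**Lemma.** *Let $Z$ be a nonempty, compact, convex subset of a real topological vector space. For each $i$ in an index set $I$, let $z_i\in Z$ and let $\varphi_i:Z\to\mathbb R$ be convex and lower semicontinuous. Suppose that*

$$\varphi_i(z_j)+\varphi_j(z_i)\le 0\quad\forall i,j\in I. \tag{4}$$

*Then some $\overline z\in Z$ satisfies $\varphi_i(\overline z)\le 0$ for all $i\in I$.*

*Proof.* The sets $\{\varphi_i\le 0\}$ are closed in the compact set $Z$, so we may assume that $I$ is finite. The lower semicontinuous function $Q(z):=\sum_i(\varphi_i(z)^+)^2$ has a minimizer $\overline z\in Z$. Put $r_i:=\varphi_i(\overline z)^+$ and $s:=\sum_i r_i$. We must show that $s=0$.

Suppose that $s>0$, and let $w:=\frac1s\sum_j r_jz_j\in Z$. By convexity and (4),

$$\sum_i r_i\varphi_i(w)\le\frac1s\sum_{i,j}r_ir_j\varphi_i(z_j)=\frac1{2s}\sum_{i,j}r_ir_j\big(\varphi_i(z_j)+\varphi_j(z_i)\big)\le 0. \tag{5}$$

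For $0<t<1$ we have $\varphi_i((1-t)\overline z+tw)\le(1-t)r_i+t\varphi_i(w)$. Hence

$$
\begin{aligned}
Q(\overline z)\le Q((1-t)\overline z+tw)&\le\sum_i\big((1-t)r_i+t\varphi_i(w)\big)^2\\
&\le(1-t)^2Q(\overline z)+t^2\sum_i\varphi_i(w)^2,
\end{aligned}
$$

since the mixed term is nonpositive by (5). Thus $(2-t)Q(\overline z)\le t\sum_i\varphi_i(w)^2$. Letting $t\to0$ gives $\sum_i r_i^2=Q(\overline z)=0$, contrary to $s>0$. □

## 3. The existence result.

The set $\operatorname{core}_KC$ consists of those $\xi\in C$ for which the segment $(\xi,x]$ meets $C$ whenever $x\in K\setminus C$. We call $T$ *upper semicontinuous on* $L\subset C$ if $\{x\in L\mid T(x)\subset V\}$ is open in $L$ for every open $V\subset Y$.

The following is Theorem 5 of [14]. The spaces need be neither separated nor locally convex.

**Theorem.** *Consider real topological vector spaces $X,Y$, sets $C\subset K\subset X$, and mappings $T:C\rightrightarrows Y$, $f:K\times C\times Y\to\mathbb R$ with these properties:*

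(i) *$C$ and $K$ are convex, and $C$ is nonempty and compact;*

(ii) *each $T(x)$ is nonempty, compact and convex, and $T$ is upper semicontinuous on every closed segment in $C$;*

(iii) *whenever $u,x\in C$ and $y\in Y$, the function $f(\cdot,u,y)$ is convex and lower semicontinuous, $f(x,u,\cdot)$ is concave, and $f(x,\cdot,\cdot)$ is upper semicontinuous on $[u,x]\times Y$;*

(iv) *any $(x_1,y_1),(x_2,y_2)\in\operatorname{graph}T$ satisfy*

$$f(x_1,x_1,y_1)=0,\qquad f(x_2,x_1,y_1)+f(x_1,x_2,y_2)\le0;$$

(v) *for each $(x,y)\in\operatorname{graph}T$, some $\xi\in\operatorname{core}_KC$ satisfies $f(\xi,x,y)\le0$.*

*Then* (1) *has a solution.*

*Proof.* Apply the lemma on $C$, assigning to each $(x,y)\in\operatorname{graph}T$ the point $x$ and the function $f(\cdot,x,y)$. Condition (4) holds by (iv). We obtain $\overline x\in C$ satisfying (2).

Next apply the lemma on $Z:=C\times T(\overline x)$, assigning to each $(x,y)\in Z$ the point $(x,y)$ itself and the function

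$$\varphi_{x,y}(u,v):=f(u,\overline x,y)-f(x,\overline x,v). \tag{6}$$

These functions are convex and lower semicontinuous by (iii), and $\varphi_{x,y}(u,v)+\varphi_{u,v}(x,y)=0$. We obtain $\overline u\in C$ and $\overline y\in T(\overline x)$ with

$$f(\overline u,\overline x,y)\le f(x,\overline x,\overline y)\quad\forall x\in C,\ \forall y\in T(\overline x). \tag{7}$$

We claim that $\overline x,\overline y$ solve (1).

Suppose that $f(x,\overline x,\overline y)<0$ for some $x\in C$. By (7), the set

$$W:=\{(u,y)\in[\overline x,\overline u]\times Y\mid f(\overline u,u,y)<0\}$$

contains $\{\overline x\}\times T(\overline x)$. By (iii) it is open in $[\overline x,\overline u]\times Y$. Since $T(\overline x)$ is compact, $W$ contains a product $U\times V$, where $U$ is a neighbourhood of $\overline x$ in $[\overline x,\overline u]$ and $V\supset T(\overline x)$ is open. By (ii), for small $t\in(0,1)$ the point $u:=(1-t)\overline x+t\overline u$ satisfies $u\in U$ and $T(u)\subset V$. Choose $y\in T(u)$. Then $(u,y)\in W$, so (iv), convexity and (2) give the contradiction

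$$0=f(u,u,y)\le(1-t)f(\overline x,u,y)+tf(\overline u,u,y)<0.$$

Hence $f(\cdot,\overline x,\overline y)\ge0$ on $C$.

Finally let $x\in K\setminus C$. By (v) there are $\xi\in C$ with $f(\xi,\overline x,\overline y)\le0$ and $t\in(0,1]$ with $(1-t)\xi+tx\in C$. Then

$$0\le f((1-t)\xi+tx,\overline x,\overline y)\le(1-t)f(\xi,\overline x,\overline y)+tf(x,\overline x,\overline y)\le tf(x,\overline x,\overline y),$$

so $f(x,\overline x,\overline y)\ge0$ as well. □

**Remark 1.** After its first paragraph the proof uses no property of $\overline x$ other than (2). So every solution of (2) can be completed to a solution of (1). This contains the nontrivial implication of [14], Remark 2, which is needed there together with the theorem in the passage to quasi-equilibria.

**Remark 2.** Any proof of the theorem must contain an argument of minimax strength. Indeed, let $A$ be a skew-symmetric $n\times n$ matrix, let $C=K$ be the set of probability vectors in $\mathbb R^n$, and put $T(x):=\{Ax\}$ and $f(\xi,x,y):=\langle\xi-x,y\rangle$. Assumptions (i)–(v) hold, with $\xi=x$ in (v). Problem (1) then asks for a probability vector $\overline x$ with $A\overline x\ge0$, whose existence is the minimax theorem for symmetric matrix games. In our proof this part of the work consists of the two displayed estimates in the proof of the lemma.
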